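# Sharp Rates for Online Portfolio Optimization under CV@R Constraints with Estimated Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We study CV@R-penalized portfolio optimization for $m$ geometric Brownian motions whose parameters are estimated from $n$ observations. Chaabouni bounded the resulting error on the optimal value by a quantity of order $\sqrt{\log m/n}$. Let $\rho$ be the Euclidean norm of the optimal strategy. We improve the bound to order $\rho/\sqrt n+\psi$, where

$$\psi=\min\Big\{\frac{m\rho}{n},\ \sqrt{\frac{1+\log_+(m\rho/\sqrt n)}{n}}\Big\},$$

and show that this order is attained. We also prove that the estimated strategy is suboptimal by only $O(\psi)$. When $\psi\le\rho$, and in particular when $m\le n$, no method has a better worst-case rate over markets with $\rho\ge4/\sqrt m$ as a bound on this norm. An online implementation by stochastic mirror descent has logarithmic regret. The upper bounds extend to correlated assets with an unknown, well-conditioned covariance matrix. The main tool is a dimension-free comparison between the Hessian of the CV@R and that of the Euclidean norm.

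## 1 Introduction

Since Rockafellar and Uryasev [RU00] wrote it as a convex program, portfolio selection under a Conditional Value at Risk (CV@R) constraint has been studied both numerically [CGH25] and statistically [ELV11, ZY26]. Chaabouni [Cha23] combines the two viewpoints: the drifts and volatilities of the assets are estimated online, and the estimated problem is solved by stochastic mirror descent (SMD). The main theorem of that work bounds the gap between the true and the estimated optimal values. It leaves three questions open.

First, what is the true size of this gap? The bound of [Cha23] is driven by the worst-estimated asset, although the errors on different assets should offset each other in a diversified portfolio. We find the exact order of the gap in terms of the sample size, the number of assets and the diversification of the optimal strategy.

Second, how good is the strategy that the investor actually holds? A uniform comparison of the two objectives cannot give a rate faster than $n^{-1/2}$. We obtain a rate $1/n$ with the optimal dependence on the number of assets, and we locate the point at which this rate breaks down.

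Third, can the assets be correlated? This is listed as future work in [Cha23]. We obtain the same rates with the sample covariance matrix, provided that the true covariance is well conditioned and $n$ is large compared with $m$.

Section 2 sets up the problem and Section 3 reviews earlier results. Section 4 states our theorems, and Section 5 works them out in two examples. The longer proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Problem

There are $m\ge2$ assets, with one-period gross returns $R=(R_1,\dots,R_m)$. A strategy is a point $u$ of the simplex $\Delta_m=\{u\in\mathbb R_+^m:\sum_iu_i=1\}$. Its gross return is $Y=\langle u,R\rangle$ and its net return is $Y-1$.

We write $|v|$, $|v|_1$, $|v|_\infty$ for the Euclidean, $\ell_1$ and sup norms of a vector, and $\|G\|_p$ for the $L^p$ norm of a random variable. Products, quotients and exponentials of vectors are taken componentwise, and $\log_+=\max(\log,0)$.

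### 2.2 Risk constraint

Fix $\alpha\in(0,1)$, let $q$ be the $\alpha$-quantile of $Y$, and set

$$D(u)=\mathbb E\big[(Y-\mathbb EY)\mathbb 1_{\{Y>q\}}\big].$$

The function $D$ is positively homogeneous, and $0\le D(u)<\alpha\,\mathbb EY$ on $\Delta_m$. Moreover,

$$CV@R_\alpha(u)=\mathbb E[1-Y\mid Y\le q]=1-\mathbb EY+D(u)/\alpha .$$

As in [CGH25, Cha23], the constraint is handled by a multiplier $\lambda>0$. We study

$$F(u)=-a\,\mathbb EY+b\,D(u),\qquad a\in\mathbb R,\ b>0. \tag{1}$$

Up to an additive constant, this covers two conventions:

- $(a,b)=(1+\lambda,\lambda/\alpha)$ gives $-\mathbb EY+\lambda\,CV@R_\alpha(u)$.
- $(a,b)=(1-\lambda,\lambda/(1-\alpha))$ gives $\min_\theta p_\lambda(u,\theta)$, where $p_\lambda(u,\theta)=-\mathbb EY+\lambda\theta+\frac{\lambda}{1-\alpha}\mathbb E(Y-\theta)_+$ is the objective of [Cha23, Theorem 3].

### 2.3 Portfolio structure

Prices follow geometric Brownian motions with drift $\mu$ and covariance $\Sigma$. The log-returns $X_1,X_2,\dots$ are therefore independent copies of

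$$X\sim\mathcal N\big(\mu-\tfrac12\operatorname{diag}\Sigma,\ \Sigma\big),\qquad R=e^X,\qquad \mathbb ER=e^\mu .$$

We call $\xi=(\mu,\Sigma)$ a market. For $K\ge1$, let

$$\Theta_K=\{(\mu,\Sigma):\ |\mu|_\infty\le K,\ K^{-1}I\preceq\Sigma\preceq KI\}.$$

Every market with invertible $\Sigma$ lies in some $\Theta_K$. We write $F_\xi$ and $D_\xi$ for the functions above, and $V(\xi)=\min_{\Delta_m}F_\xi$. The minimizer $u^\star$ is unique by Lemma 7. We set

$$\rho=|u^\star|\in[m^{-1/2},1],\qquad k=m\rho\in[\sqrt m,m].$$

Thus $\rho^2$ is the Herfindahl concentration index of the optimal strategy. The number $k$ will act as an effective dimension.

Throughout, $c,C,C_0,\dots$ are positive constants that depend only on $(K,\alpha,a,b)$. They never depend on $m$, $n$ or $\rho$.

### 2.4 Stochastic Mirror Descent (SMD)

By [RU00],

$$F_\xi(u)=\min_{\theta\in\mathbb R}\mathbb E\big[-aY+b(1-\alpha)(\theta-Y)+b(Y-\theta)_+\big],$$

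with the minimum attained at $\theta=q\in[0,\mathbb EY/(1-\alpha)]$. SMD starts from the uniform strategy and $\theta=0$. At each step it simulates $R$, computes

$$g_1=\big(-a+b(\mathbb 1_{\{Y>\theta\}}-1+\alpha)\big)R,\qquad g_2=b\big(1-\alpha-\mathbb 1_{\{Y>\theta\}}\big),$$

and updates $u\leftarrow ue^{-\eta g_1}/|ue^{-\eta g_1}|_1$ and $\theta\leftarrow\theta-\eta g_2$.

Let $\bar u$ be the average of the first $N$ iterates, and let $q^\star$ be the quantile at $u^\star$. The standard mirror descent inequality [NJLS09] gives

$$\mathbb EF_\xi(\bar u)-V(\xi)\le\frac{\log m+(q^\star)^2/2}{\eta N}+\frac\eta2\sup_{u,\theta}\mathbb E\big[|g_1|_\infty^2+g_2^2\big]\le C\Big(\frac{\log m}{\eta N}+\eta m\Big) \tag{2}$$

for $\xi\in\Theta_{2K}$. The last step uses $\mathbb E|R|_\infty^2\le Cm$.

## 3 Previous Work

Costa, Gadat and Huang [CGH25] analyze SMD when $\xi$ is known. For independent assets and an estimator $\hat\xi_n$, the main theorem of [Cha23] reads

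$$|V(\hat\xi_n)-V(\xi)|\le|\mathcal A_n|_\infty+|\mathcal B_n|_\infty .$$

Here $(\mathcal A_n)_i=e^{\mu_i}\big(|\hat\mu_{n,i}-\mu_i|+\frac e2(\hat\mu_{n,i}-\mu_i)^2\big)$, and $\mathcal B_n$ is a similar expression that also involves the volatility errors.

Given the sample variances, the drift errors are independent Gaussians of variance at least $1/(Kn)$. In every such market of $\Theta_K$, the bound therefore exceeds $c\sqrt{\log m/n}$ with probability at least $1/2$. Its stated confidence level tends to one only if $m=o(n)$.

Other finite-sample results rest on uniform deviations as well. Fan, Zhang and Yu [FZY08] obtain the rate $\sqrt{\log m/n}$ for variance minimization under an $\ell_1$ constraint. Mulumudi et al. [MMAR26] treat empirical CV@R minimization under moment assumptions, with rates no faster than $n^{-1/2}$.

For fixed $m$, quadratic growth of the objective is a classical route to faster rates [SDR09]. Limit laws for empirical CV@R portfolios are given in [ELV11, ZY26], where [ZY26] assumes positive curvature. Claus and Spürkel [CS18] give conditions for strong convexity in two-stage CV@R models. The Hessian of the CV@R is known to be a conditional covariance multiplied by a density ([BLS04], [ZY26, Theorem 3.2]). What we need in addition is a bound on this Hessian that is uniform in $m$.

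For $\rho=1$, our rate $\psi$ is the optimal rate of convex aggregation in least-squares regression [Tsy03, Lec13]. We also borrow two techniques. The thresholding step in Lemma 9 is standard for $\ell_1$ balls [DJ94]. One lower bound uses moment matching [CL11], in a one-sided Chebyshev form close to [CDRV21]. To our knowledge, the dimension-free curvature and sensitivity bounds for the CV@R, and the resulting rates in terms of $m\rho$, are new.

## 4 Our Results

### 4.1 Estimating the portfolio parameters

For $n\ge2$, let $\bar X_n$ and $S_n$ be the sample mean and the unbiased sample covariance of $X_1,\dots,X_n$. Put $\hat\mu_n=\bar X_n+\frac12\operatorname{diag}S_n$ and $\hat\xi_n=(\hat\mu_n,\hat\Sigma_n)$. We consider two settings.

- **(Ind)** $\Sigma$ is diagonal and $\hat\Sigma_n$ is the diagonal part of $S_n$. These are the model and the estimator of [Cha23].
- **(Cor)** $\Sigma$ need not be diagonal, and $\hat\Sigma_n=S_n$.

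Write $\delta=\hat\mu_n-\mu$ and $\Gamma=\hat\Sigma_n-\Sigma$. For a confidence parameter $x\ge1$ and a sufficiently large $C_0$, our sample size condition is

$$n\ge C_0(x+\log m)\ \text{ in (Ind)},\qquad n\ge C_0\,mx\ \text{ in (Cor)}. \tag{3}$$

The following facts are standard.

**Proposition 1.** *Let $\xi\in\Theta_K$ and $2\le p\le n$. For every fixed vector $z$ and matrix $A$,*

$$\|\langle z,\delta\rangle\|_p\le C|z|\sqrt{p/n},\qquad \Big\|\sum_{i,j}A_{ij}\Gamma_{ij}\Big\|_p\le C\|A\|_F\sqrt{p/n}.$$

*Under (3), with probability at least $1-e^{-x}/2$, we have $\hat\xi_n\in\Theta_{2K}$ and, in (Cor), $|\delta|\le1$.*

*Proof.* We may take $A$ symmetric, and diagonal in (Ind). Then $\sum A_{ij}\Gamma_{ij}$ has the law of $\frac1{n-1}\sum_{l=1}^{n-1}\sum_i\lambda_i(N_{li}^2-1)$. Here the $N_{li}$ are independent standard Gaussians and the $\lambda_i$ are the eigenvalues of $\Sigma^{1/2}A\Sigma^{1/2}$. Since $\sum\lambda_i^2\le K^2\|A\|_F^2$, Bernstein's inequality gives the second bound. The first follows from $\delta=(\bar X_n-\mathbb EX)+\frac12\operatorname{diag}\Gamma$.

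Now use $\mathbb P(|G|>20\|G\|_p)\le20^{-p}$. In (Ind), take $p=2(x+\log m)$ and a union bound over the variables $\delta_i$ and $\Gamma_{ii}$. In (Cor), take $p=2(x+m)$ and a union bound over $\langle z,\delta\rangle$ and $z^\top\Gamma z$, for $z$ in a $1/4$-net of the sphere of size at most $9^m$. For large $C_0$, this bounds $\|\Gamma\|_{op}$ and $|\delta|_\infty$, and in (Cor) also $|\delta|$, by $1/(2K)$. □

### 4.2 Online Portfolio Optimization

#### 4.2.1 Algorithm

We use the online method of [Cha23], with averaged iterates and an explicit tuning. It requires no knowledge of $K$ or $\rho$.

> **Algorithm 1.** At each time $n\ge2$:
> 1. Update $\hat\xi_n$ with the new observation $X_n$.
> 2. Run SMD on returns simulated from $\hat\xi_n$, with $\eta=1/(mn)$ and $N=\lceil mn^2\log m\rceil$.
> 3. Hold the averaged strategy $\bar u_n$.

#### 4.2.2 Rate of Convergence

Define

$$\psi_n(k,x)=\min\Big\{\frac{kx}n,\ \sqrt{\frac{x+\log_+(k/\sqrt n)}n}\Big\},\qquad \psi_n(k)=\psi_n(k,1).$$

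Thus $\psi_n(k)=k/n$ if $k\le\sqrt n$, and $\psi_n(k)=\sqrt{\log(ek/\sqrt n)/n}$ otherwise. Our main result is the following.

**Theorem 2.** *Let $\xi\in\Theta_K$, $\rho=|u^\star|$, $k=m\rho$ and $x\ge1$. In either setting, under (3), the following hold together with probability at least $1-e^{-x}$.*

*(i) The optimal values satisfy*
$$|V(\hat\xi_n)-V(\xi)|\le C\Big(\rho\sqrt{\frac xn}+\psi_n(k,x)\Big).$$

*(ii) For every $v\in\Delta_m$,*
$$F_\xi(v)-V(\xi)\le C\Big(\psi_n(k,x)+F_{\hat\xi_n}(v)-V(\hat\xi_n)\Big).$$

*(iii) The minimizer $\hat u_n$ of $F_{\hat\xi_n}$ satisfies $|\hat u_n-u^\star|_1\le Ck\sqrt{x/n}$.*

The proof rests on the comparison

$$c\,\nabla^2|u|\ \preceq\ \nabla^2D_\xi(u)\ \preceq\ C\,\nabla^2|u|,$$

which holds in every dimension, although $D_\xi$ has no closed form. Because of it, the two objectives only need to be compared, to first order, at the single point $u^\star$. Appendices A.1–A.4 give the details.

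Part (ii) applies to approximate minimizers, so it covers the output of the algorithm.

**Corollary 3.** *Let $\xi\in\Theta_K$. For all $n\ge2$ in (Ind), and all $n\ge2C_0m\log m$ in (Cor), Algorithm 1 satisfies*

$$\mathbb EF_\xi(\bar u_n)-V(\xi)\le C\psi_n(k).$$

*In (Ind), its regret up to any time $T$ satisfies*

$$\sum_{n=2}^T\big(\mathbb EF_\xi(\bar u_n)-V(\xi)\big)\le Ck\log\Big(e+\frac T{k^2}\Big).$$

*In (Cor), the same bound holds with an additional term $Cm\log m$.*

The proof is in Appendix A.5.

#### 4.2.3 Optimality of the rates

In this subsection $\rho$ denotes an upper bound on $|u^\star|$. Let $\mathcal M(\rho)$ be the set of markets in $\Theta_K$ with $\Sigma=I$ and $|u^\star|\le\rho$. Since $\psi_n$ is nondecreasing in $k$, the bounds above hold uniformly on $\mathcal M(\rho)$ with $k=m\rho$.

**Theorem 4.** *Assume $a>\alpha b$ and $K\ge1+\log\frac a{a-\alpha b}$. Let $4/\sqrt m\le\rho\le1$, $k=m\rho$ and $\Lambda=1+\log_+(k/\sqrt n)$. Suppose that $n\ge C\log m$ and $\psi_n(k)\le\rho$.*

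*(i) Every strategy $\tilde u$ computed from $X_1,\dots,X_n$, possibly with randomization, satisfies*
$$\sup_{\xi\in\mathcal M(\rho)}\big(\mathbb EF_\xi(\tilde u)-V(\xi)\big)\ge c\,\psi_n(k).$$

*(ii) For the estimator of (Ind), there is $\xi\in\mathcal M(\rho)$ such that, with probability at least $c$,*
$$|V(\hat\xi_n)-V(\xi)|\ge c\Big(\frac\rho{\sqrt n}+\psi_n(k)\Big).$$

*(iii) For every estimator $\tilde V$, there is $\xi\in\mathcal M(\rho)$ such that, with probability at least $c$,*
$$|\tilde V-V(\xi)|\ge c\Big(\frac\rho{\sqrt n}+\Big(\frac\Lambda{\log m}\Big)^3\psi_n(k)\Big).$$

The proof is in Appendix A.6. The condition $a>\alpha b$ always holds in the first convention of Section 2.2, and it means $\lambda<1-\alpha$ in the second. The condition $\psi_n(k)\le\rho$ holds whenever $m\le n$.

By (i), Algorithm 1 is minimax optimal at all these levels of diversification at once. By (ii), the order in Theorem 2(i) is exact. By (iii), no other estimator of the value improves on it by more than $O(\log^3m)$. That factor reduces to a constant if $m\le\sqrt n$, since then $\psi_n(k)\le\rho/\sqrt n$. It also does if $k\ge n^{1/2+\gamma}$ for a fixed $\gamma>0$, since then $\Lambda\ge\frac{\gamma}{1+2\gamma}\log m$.

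## 5 Examples

We compare orders of magnitude at a fixed confidence level, for independent assets. If the assets have identical parameters, symmetry and uniqueness force $u^\star$ to be uniform, so $k=\sqrt m$. The algorithm is not told this.

| Market | Value error, [Cha23] | Value error, Theorem 2 | Suboptimality of $\bar u_n$ |
|---|---|---|---|
| Any, with $m\le\sqrt n$ | $\sqrt{\log m/n}$ | $1/\sqrt n$ | $m/n$ |
| $\rho\asymp m^{-1/2}$, with $m\le n$ | $\sqrt{\log m/n}$ | $1/\sqrt{mn}+\sqrt m/n$ | $\sqrt m/n$ |

For instance, in a diversified market with $m\asymp\sqrt n$ assets, the bound on the value improves from $\sqrt{\log n/n}$ to $n^{-3/4}$.

## 6 Conclusion & Future Work

The cost of estimating the parameters is governed by the effective dimension $m|u^\star|$. The online method adapts to this quantity, and its strategy converges at the minimax rate.

Some questions remain. Our constants depend on $\alpha$ and $K$ in a way that we have not optimized. In particular, the results are not uniform over markets with a dominant common factor, and they exclude a riskless asset. A factor of at most $\log^3m$ remains open for general estimators of the value in the intermediate regime. Finally, we have not tried to minimize the number of SMD steps.

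## A Omitted proofs

### A.1 Integrals over level sets of the return

In A.1–A.3, all markets belong to $\Theta_{2K}$. Let $\varphi$ be the density of $R$, extended by zero to $\mathbb R^m$. Let $\mathcal P$ be the algebra of polynomials in the $r_i$, $1/r_i$ and $\log r_i$. We identify $G\in\mathcal P$ with the random variable $G(R)$.

Since $\varphi$ has Gaussian decay in $\log r$, each $G\varphi$ is a Schwartz function that depends smoothly on $\xi$. This justifies the differentiations and integrations by parts below.

For a smooth function $g$ of a standard Gaussian vector and $p\ge2$, the Poincaré inequality $\|g-\mathbb Eg\|_p\le C_p\|\,|\nabla g|\,\|_p$ holds in every dimension [Pis86]. With $\Sigma\preceq2KI$ and Minkowski's inequality, it gives

$$\|G-\mathbb EG\|_p\le C_p\Big(\sum_i\|R_i\,\partial_iG\|_p^2\Big)^{1/2}. \tag{4}$$

Since $\|R_i^{\pm1}\|_p\le C_p$, we have in particular $\|\langle w,R-\mathbb ER\rangle\|_p\le C_p|w|$.

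Write $\partial_w$ for the derivative in $r$ along $w$, and let $T_w=-\partial_w\log\varphi\in\mathcal P$.

**Lemma 5.** *For $p\ge2$, we have $\|\partial_vT_w\|_p\le C_p|v||w|$ and $\|T_w\|_p\le C_p|w|$.*

*Proof.* Let $N=\Sigma^{-1}(X-\mathbb EX)$. Its coordinates are centered Gaussians of variance at most $2K$. Direct differentiation gives

$$T_w=\sum_i\frac{w_i(1+N_i)}{R_i},\qquad \partial_vT_w=(v/R)^\top\Sigma^{-1}(w/R)-\sum_i\frac{v_iw_i(1+N_i)}{R_i^2}.$$

The first bound follows from $\|\,|w/R|\,\|_{2p}\le C_p|w|$ and $\sum|v_iw_i|\le|v||w|$. For even $p\ge4$, integration by parts and Hölder's inequality give

$$\mathbb ET_w^p=(p-1)\,\mathbb E[T_w^{p-2}\partial_wT_w]\le(p-1)\|T_w\|_p^{p-2}\|\partial_wT_w\|_{p/2}.$$

This proves the second bound for such $p$, and hence for all $p$. □

Fix a unit vector $u$ and let $Y=\langle u,R\rangle$. For $G\in\mathcal P$, define

$$f_G(y)=\int_{\{\langle u,r\rangle=y\}}G\varphi,\qquad [G]_p=\|G\|_p+\|\partial_uG\|_p+\|\partial_u^2G\|_p .$$

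Then $\mathbb E[G\,H(Y)]=\int Hf_G$ for bounded $H$, and $f_1$ is the density of $Y$. The Leibniz rule gives $[GG']_p\le C[G]_{2p}[G']_{2p}$.

**Lemma 6.** *The following hold.*

*(i) $\sup|f_G|\le C(\|G\|_2+\|\partial_uG\|_2)$ and $\sup|f_G'|\le C[G]_2$.*

*(ii) If $w\perp u$, then $f_{GT_w}=f_{\partial_wG}$.*

*(iii) If $\mathbb P(Y\le q)=\alpha$, then $f_1(q)\ge c$.*

*Proof.* (i) We have

$$\sup|f_G|\le\int_{\mathbb R^m}|\partial_u(G\varphi)|=\mathbb E|\partial_uG-T_uG|,$$

$$\sup|f_G'|\le\int_{\mathbb R^m}|\partial_u^2(G\varphi)|=\mathbb E\big|\partial_u^2G-2T_u\partial_uG+(T_u^2-\partial_uT_u)G\big|.$$

Apply Cauchy–Schwarz and Lemma 5.

(ii) The direction $w$ is tangent to the hyperplane, so $\partial_w(G\varphi)$ integrates to zero on it.

(iii) Let $\mathcal I=\Phi'\circ\Phi^{-1}$, where $\Phi$ is the standard normal distribution function. Bobkov's inequality [Bob97] implies $\mathcal I(\mathbb Eg)\le\mathbb E\,\mathcal I(g)+\mathbb E|\nabla g|$ for every locally Lipschitz $[0,1]$-valued function $g$ of a standard Gaussian vector.

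Take $g=\min\{1,(Y-q)_+/t\}$. Almost everywhere, $|\nabla g|\le t^{-1}\sqrt{2K}\,|uR|\,\mathbb 1_{\{q<Y<q+t\}}$. As $t\downarrow0$, we have $\mathbb Eg\to1-\alpha$ and $\mathbb E\,\mathcal I(g)\to0$. By Cauchy–Schwarz,

$$\mathcal I(1-\alpha)^2\le2K\,f_1(q)\,f_{|uR|^2}(q).$$

Both $|uR|^2=\sum u_i^2R_i^2$ and $\partial_u|uR|^2=2\sum u_i^3R_i$ have $L^2$ norm at most $C$. By (i), the last factor is at most $C$. □

### A.2 Curvature of the CV@R

For $u,v\in\Delta_m$, let

$$d(v,u)=|v|-\frac{\langle v,u\rangle}{|u|}.$$

This is the Bregman divergence of the Euclidean norm. On $\Delta_m$ it vanishes only when $v=u$.

**Lemma 7.** *The function $D=D_\xi$ is smooth on $\mathbb R^m\setminus\{0\}$, and*

$$\nabla D(u)=\mathbb E\big[(R-\mathbb ER)\mathbb 1_{\{Y>q\}}\big],\qquad c\,\nabla^2|u|\preceq\nabla^2D(u)\preceq C\,\nabla^2|u|. \tag{5}$$

*Consequently, there are constants $c_1\le C_1$ such that, for all $u,v\in\Delta_m$,*

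$$c_1d(v,u)\le F_\xi(v)-F_\xi(u)-\langle\nabla F_\xi(u),v-u\rangle\le C_1d(v,u). \tag{6}$$

*Proof.* By homogeneity, it suffices to prove (5) at a unit vector $u$. Let $W=\langle w,R\rangle$ and $\bar W=W-\mathbb EW$.

The map $(u,y)\mapsto\mathbb E[G\mathbb 1_{\{Y>y\}}]$ is smooth. Its derivative in $u$ along $w$ is $f_{GW}(y)$, and its derivative in $y$ is $-f_G(y)$. By Lemma 6(iii) and the implicit function theorem, $q$ is smooth in $u$, with derivative $q'=f_W(q)/f_1(q)$ along $w$.

When we differentiate $D$, the two boundary terms cancel, because $Y$ is constant on the hyperplane. This gives the gradient. Differentiating again gives the known formula

$$w^\top\nabla^2D(u)w=f_{(W-q')^2}(q)=\min_{t\in\mathbb R}f_{(W-t)^2}(q).$$

Homogeneity gives $\nabla^2D(u)u=0$, and $\nabla^2|u|=I-uu^\top$. We may therefore assume $w\perp u$.

For the upper bound, take $t=\mathbb EW$. Lemma 6(i) and (4) give $f_{\bar W^2}(q)\le C|w|^2$.

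For the lower bound, we use the Cramér–Rao argument inside the hyperplane. Lemma 6(ii) gives $f_{(W-q')T_w}(q)=|w|^2f_1(q)$. By Cauchy–Schwarz,

$$|w|^4f_1(q)^2\le f_{(W-q')^2}(q)\,f_{T_w^2}(q).$$

Lemmas 5 and 6(i) give $f_{T_w^2}(q)\le C(\|T_w\|_4^2+\|T_w\|_4\|\partial_uT_w\|_4)\le C|w|^2$. Since $f_1(q)\ge c$, we obtain $w^\top\nabla^2D(u)w\ge c|w|^2$.

Finally, (6) follows from Taylor's formula with integral remainder on the segment $[u,v]$, which avoids the origin. □

### A.3 Sensitivity to the parameters

Let $\xi=(\mu,\Sigma)$ and $\xi'=(\mu+\delta,\Sigma+\Gamma)$. Fix a unit vector $u$ with nonnegative coordinates. For $1\le i\le m$, put

$$\epsilon_i=|\delta_i|+|\Gamma_{ii}|+\Big|\sum_j\Gamma_{ij}u_je^{\mu_j}\Big|+\Big(\sum_j\Gamma_{ij}^2u_j^2\Big)^{1/2}.$$

Also put

$$\epsilon_0=\Big(\sum_iu_i^2\epsilon_i^2\Big)^{1/2}+\Big|\sum_{i,j}\Gamma_{ij}u_iu_je^{\mu_i+\mu_j+\Sigma_{ij}}\Big|,\qquad \beta=\sum_{i\ne j}u_iu_j|\Gamma_{ij}|\big(|\delta_i|+|\Gamma_{ij}|\big).$$

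Note that $\beta=0$ when $\Gamma$ is diagonal.

**Lemma 8.** *Suppose that $\xi,\xi'\in\Theta_{2K}$, and that either $\Gamma$ is diagonal or $|\delta|\le1$. Then, for every $w\in\mathbb R^m$,*

$$|\langle\nabla D_{\xi'}(u)-\nabla D_\xi(u),w\rangle|\le C\sum_{i=1}^m\epsilon_i|w_i|+C(\epsilon_0+\beta)|w|.$$

*Moreover, $|D_{\xi'}(u)-D_\xi(u)|\le C(\epsilon_0+\beta)$.*

*Proof.* The markets $\xi_t=(\mu+t\delta,\Sigma+t\Gamma)$, $t\in[0,1]$, lie in $\Theta_{2K}$ by convexity. Expectations, norms and the functions $f_G$ now refer to $\xi_t$, and a bar denotes centering. Define

$$W=\langle w,R\rangle,\quad U=\langle\delta u,R\rangle,\quad P_i=\sum_j\Gamma_{ij}u_jR_j,\quad B=\sum_iw_iR_iP_i,\quad Q=\sum_iu_iR_iP_i.$$

*Step 1: differentiation along the path.* In the variable $r=e^x$, the Gaussian interpolation formula reads

$$\frac d{dt}\mathbb E_t\Psi(R)=\mathbb E_t\Big[\sum_i\delta_iR_i\partial_i\Psi+\frac12\sum_{i,j}\Gamma_{ij}R_iR_j\partial_{ij}\Psi\Big].$$

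Take $\Psi=G\,H(Y)$, where $G$ equals $W$ plus a constant and $H$ is a smooth step function. The integrand is $\langle\delta w,R\rangle H+(GU+B)H'+\frac12GQH''$. Integrating in $t$ and letting $H$ tend to $\mathbb 1_{(y,\infty)}$, we obtain

$$\partial_t\,\mathbb E_t[G\mathbb 1_{\{Y>y\}}]=\mathbb E_t[\langle\delta w,R\rangle\mathbb 1_{\{Y>y\}}]+f_{GU}(y)+f_B(y)-\tfrac12f'_{GQ}(y).$$

Let $q_t$ be the $\alpha$-quantile of $Y$ under $\xi_t$. The case $w=0$, $G=1$ shows that

$$\dot q_t-\mathbb E_tU=\frac{f_{\bar U}(q_t)-\frac12f_Q'(q_t)}{f_1(q_t)}.$$

By (5), with all functions evaluated at $q_t$,

$$\frac d{dt}\langle\nabla D_{\xi_t}(u),w\rangle=\operatorname{Cov}_t\big(\langle\delta w,R\rangle,\mathbb 1_{\{Y>q_t\}}\big)+f_B+f_{\bar W\bar U}-\tfrac12f'_{\bar WQ}-(\dot q_t-\mathbb E_tU)f_{\bar W}.$$

By (4), $[\bar W]_4\le C|w|$ and $[\bar U]_4\le C|\delta u|\le C\epsilon_0$. Lemma 6 therefore gives

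$$\Big|\frac d{dt}\langle\nabla D_{\xi_t}(u),w\rangle\Big|\le C\Big(|\delta w|+[B]_2+|w|\big(\epsilon_0+[Q]_4\big)\Big). \tag{7}$$

*Step 2: the term $B$.* We have

$$|\mathbb E_tP_i|\le\Big|\sum_j\Gamma_{ij}u_je^{\mu_j}\Big|+C\sum_j|\Gamma_{ij}u_j\delta_j|\le C\epsilon_i.$$

The last step uses Cauchy–Schwarz if $|\delta|\le1$, and $|\delta_i|\le4K$ if $\Gamma$ is diagonal. By (4), $\|\bar P_i\|_8\le C\epsilon_i$. Also $|\partial_uP_i|=|\sum_j\Gamma_{ij}u_j^2|\le\epsilon_i$ and $\partial_u^2P_i=0$. Hence $[P_i]_8\le C\epsilon_i$, and

$$[B]_2\le C\sum_i\epsilon_i|w_i|.$$

*Step 3: the term $Q$.* Since $\partial_iQ=2u_iP_i$, inequality (4) gives $\|\bar Q\|_4\le C(\sum u_i^2\epsilon_i^2)^{1/2}\le C\epsilon_0$. Since $\partial_uQ=2\sum u_i^2P_i$, we also have

$$\|\partial_uQ\|_4+\|\partial_u^2Q\|_4\le C\sum_iu_i^2\epsilon_i\le C\epsilon_0.$$

It remains to bound the mean

$$\mathbb E_tQ=\sum_{i,j}\Gamma_{ij}u_iu_j\,e^{\mu_i+\mu_j+\Sigma_{ij}}\,e^{t(\delta_i+\delta_j+\Gamma_{ij})}.$$

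At $t=0$, its absolute value is at most $\epsilon_0$. As $t$ varies, the off-diagonal terms change by at most $C\beta$ in total, and the diagonal terms by at most $C\sum u_i^2|\Gamma_{ii}|\le C\epsilon_0$. Thus $[Q]_4\le C(\epsilon_0+\beta)$.

Integrating (7) proves the first claim. For the second, take $w=u$ in (7). Then $B=Q$, $|\delta u|\le\epsilon_0$, and $\langle\nabla D(u),u\rangle=D(u)$. □

### A.4 Rate of convergence of the estimated problem

The function $F_\xi$ is linear along rays, so (6) is weaker than strong convexity. The next lemma uses the budget constraint to control the radial direction. This is where $k=m\rho$ appears.

Write $d(v)=d(v,u^\star)$. Define the probability weights $\pi_i=\frac12(\frac1m+u_i^\star)$, and let $|h|_{\pi,p}=(\sum_i\pi_i|h_i|^p)^{1/p}$.

**Lemma 9.** *Let $\kappa>0$, $L=8k/\kappa$ and $v\in\Delta_m$.*

*(i) $|v-u^\star|_1\le2\sqrt{2k\,d(v)}+4k\,d(v)$.*

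*(ii) If $h\in\mathbb R_+^m$, $r\ge2$, $A>0$ and $|h|_{\pi,2r}\le A$, then*
$$\sum_ih_i|v_i-u_i^\star|\le\kappa\,d(v)+3A(LA)^{1/(r-1)}.$$

*(iii) If $0\le\beta'\le1/(L\rho)$, then $\beta'|v-u^\star|\le\kappa\,d(v)+\beta'\rho$.*

*Proof.* Put $d=d(v)$, $t=|v|/\rho-1$, $w=v-(1+t)u^\star$ and $s=\sqrt m\,|w|$. Then $|w|^2=2|v|d$. Both strategies have coordinates summing to one, so $\sum w_i=-t$ and $|t|\le s$. Therefore

$$s^2=2k(1+t)d\le2kd\,(1+s),\qquad\text{so}\qquad s\le\sqrt{2kd}+2kd.$$

Since $v-u^\star=w+tu^\star$, we have $|v-u^\star|_1\le2s$, which proves (i).

For $0\le\gamma\le1/L$, the arithmetic–geometric mean inequality gives

$$2\gamma s\le2\gamma\sqrt{2kd}+\tfrac\kappa2d\le\kappa d+\tfrac12L\gamma^2. \tag{8}$$

We have $|v-u^\star|\le(m^{-1/2}+\rho)s\le2\rho s$. Taking $\gamma=\beta'\rho$ in (8) proves (iii).

For (ii), let $\tau=A(LA)^{1/(r-1)}$, $g_i=(h_i-\tau)_+$ and $\gamma=|g|_{\pi,2}$. Then $\gamma\le A$. Since $g_i\le h_i^r/\tau^{r-1}$, we also have $\gamma\le A^r/\tau^{r-1}=1/L$. Hence $L\gamma^2\le A\min(LA,1)\le\tau$. By Cauchy–Schwarz,

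$$\sum_ig_i|v_i-u_i^\star|\le s\Big(\frac1m\sum_ig_i^2\Big)^{1/2}+|t|\Big(\sum_iu_i^\star g_i^2\Big)^{1/2}\le2\gamma s.$$

We conclude from $h_i\le\tau+g_i$, $|v-u^\star|_1\le2$ and (8). □

*Proof of Theorem 2.* Write $\hat\xi=\hat\xi_n$ and $\psi=\psi_n(k,x)$. Define $\epsilon_i$ and $\beta$ as in A.3, with $u=u^\star/\rho$ and $\xi'=\hat\xi$.

*Step 1: the good event.* The vector $u$ is deterministic, with $|u|=1$ and $|u|_1=1/\rho$. Proposition 1, together with the inequalities of Minkowski and Hölder, gives for $2\le p\le n$

$$\max_{0\le i\le m}\|\epsilon_i\|_p\le C\sqrt{p/n},\qquad\|\beta\|_{p/2}\le\frac{Cp}{n\rho^2}.$$

Let $h_i=\epsilon_i+\epsilon_0$ and $r=1+x+\log_+(k/\sqrt n)$. By (3), both $4x$ and $2r$ are at most $n$. Apply Markov's inequality to these moment bounds, with $p=4x$ or $p=2r$. With probability at least $1-e^{-x}$, the event of Proposition 1 occurs and

$$|h|_{\pi,4}+\epsilon_0\le C\sqrt{\frac xn},\qquad|h|_{\pi,2r}\le C\sqrt{\frac rn},\qquad\beta\le\frac{Cx}{n\rho^2},$$

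$$|\langle e^\mu u^\star,\delta\rangle|\le C\rho\sqrt{\frac xn},\qquad\sum_iu_i^\star\delta_i^2\le\frac{Cx}n.$$

We work on this event from now on.

*Step 2: the gradient error.* Let $E=\nabla F_{\hat\xi}(u^\star)-\nabla F_\xi(u^\star)$. The gradients are homogeneous of degree zero, and $|e^{\hat\mu_i}-e^{\mu_i}|\le C|\delta_i|$. By Lemma 8,

$$|\langle E,v-u^\star\rangle|\le C_2\sum_ih_i|v_i-u_i^\star|+C_2\beta|v-u^\star|.$$

Apply Lemma 9(ii) to $C_2h$, with $\kappa=c_1/4$. With the exponent $2$, the remainder is at most $Ckx/n$. With the exponent $r$, it is at most

$$C\sqrt{\frac rn}\Big(C\sqrt r\,\frac k{\sqrt n}\Big)^{1/(r-1)}\le C\sqrt{\frac rn}.$$

The smaller of the two is at most $C\psi$.

In (Ind), $\beta=0$. In (Cor), $C_2\beta L\rho\le Cmx/n\le1$ when $C_0$ is large, so Lemma 9(iii) applies. Its remainder is $C_2\beta\rho\le Cx\sqrt m/n$. This is at most $C\psi$, because $\sqrt m\le k$ and $mx\le n$. In both settings, $\beta\rho\le C\psi$ and

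$$|\langle E,v-u^\star\rangle|\le\tfrac{c_1}2d(v)+C\psi\qquad\text{for all }v\in\Delta_m.$$

*Step 3: the strategies.* Let $\ell(v)=\langle\nabla F_\xi(u^\star),v-u^\star\rangle$, which is nonnegative by optimality of $u^\star$. Applying (6) to $\hat\xi$ and to $\xi$ gives

$$F_{\hat\xi}(v)-F_{\hat\xi}(u^\star)\ge\ell(v)+\tfrac{c_1}2d(v)-C\psi,\qquad F_\xi(v)-V(\xi)\le\ell(v)+C_1d(v). \tag{9}$$

Since $F_{\hat\xi}(u^\star)\ge V(\hat\xi)$, these inequalities prove (ii). At $v=\hat u_n$, the first gives $d(\hat u_n)\le Ckx/n$. Then Lemma 9(i) and $|\hat u_n-u^\star|_1\le2$ prove (iii).

*Step 4: the value.* By (9), $0\le F_{\hat\xi}(u^\star)-V(\hat\xi)\le C\psi$. Expanding $e^{\delta_i}$ and using the second part of Lemma 8,

$$\begin{aligned}|F_{\hat\xi}(u^\star)-V(\xi)|&\le C\Big(|\langle e^\mu u^\star,\delta\rangle|+\sum_iu_i^\star\delta_i^2+\rho(\epsilon_0+\beta)\Big)\\&\le C\Big(\rho\sqrt{\frac xn}+\frac xn+\rho\beta\Big).\end{aligned} \tag{10}$$

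Since $x/n\le\psi$ and $\rho\beta\le C\psi$, this proves (i). □

### A.5 Rate of convergence of the online method

*Proof of Corollary 3.* Let $x_n=n/C_0-\log m$ in (Ind) and $x_n=n/(C_0m)$ in (Cor). With $C$ as in Theorem 2(ii), put

$$\mathcal E=\sup_{v\in\Delta_m}\Big\{F_\xi(v)-V(\xi)-C\big(F_{\hat\xi_n}(v)-V(\hat\xi_n)\big)\Big\}.$$

Both $F_\xi-V(\xi)$ and $\mathcal E$ are nonnegative and bounded by a constant. Since $\psi_n(k,x)\le x\psi_n(k)$, we have $\mathbb P(\mathcal E>Cx\psi_n(k))\le e^{-x}$ for $1\le x\le x_n$. If $x_n\ge1$, we also have $\mathbb P(\hat\xi_n\notin\Theta_{2K})\le e^{-x_n}$.

When $\hat\xi_n\in\Theta_{2K}$, inequality (2) bounds the conditional mean of the optimization error by $C/n\le C\psi_n(k)$. Integrating the tail of $\mathcal E$ gives

$$\mathbb EF_\xi(\bar u_n)-V(\xi)\le C\psi_n(k)+C\min(1,e^{-x_n}).$$

This bound is trivially true if $x_n<1$. The last term is at most $C\psi_n(k)$ in each case:

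- In (Ind) with $n\ge2C_0\log m$, we have $e^{-x_n}\le e^{-n/(2C_0)}\le2C_0/n$.
- In (Ind) with $n<2C_0\log m$, we have $k\ge\sqrt m\ge e^{n/(4C_0)}$, so $\psi_n(k)\ge c$.
- In (Cor), $x_n\ge2\log m$, so $e^{-x_n}\le m^{-1}e^{-x_n/2}\le2C_0/n$.

For the regret, an integral comparison gives $\sum_{n\le k^2}\sqrt{\log(ek/\sqrt n)/n}\le Ck$. The remaining terms sum to $\sum_{k^2<n\le T}k/n\le Ck\log(e+T/k^2)$. In (Cor), each of the first $2C_0m\log m$ rounds costs at most $C$. □

### A.6 Lower bounds

We work under the assumptions of Theorem 4, which force $m\ge16$. Write $\psi=\psi_n(k)$. For a small constant $\varepsilon>0$, set

$$h=\varepsilon\sqrt{\frac\Lambda n},\qquad\omega=\frac14\min\Big\{1,\frac{\sqrt n}{k\sqrt\Lambda}\Big\}.$$

If $k\le\sqrt n$, then $\Lambda=1$, $\psi=k/n$ and $n^{-1/2}\le1/k\le\rho$. Otherwise $\psi=\sqrt{\Lambda/n}\le\rho$ and $m\omega=1/(4\rho\psi)$. In both cases,

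$$\sqrt{\Lambda/n}\le\rho,\quad e^{-2\Lambda}\le\omega\le e^{-\Lambda},\quad m\omega\ge\tfrac14,\quad\rho hm\omega\le\tfrac\varepsilon4,\quad\rho h^2m\omega=\tfrac{\varepsilon^2}4\psi. \tag{11}$$

Let $j=\lceil4/\rho^2\rceil\le m/2$, and let $u^0$ be uniform on the first $j$ assets. Then $\rho_0=|u^0|$ lies in $[\rho/\sqrt5,\rho/2]$. In this subsection, $d(v)=d(v,u^0)$. Define

$$\mu_0=\log\frac a{a-bD_{(0,I)}(u^0)}\in[0,K-1].$$

Call a market *admissible* if $\Sigma=I$, $\mu_i=\mu_0$ for $i\le j$, and $\mu_i\in[-1,3h]$ for $i>j$. By the choice of $\mu_0$, every admissible market has $F_\xi(u^0)=-a$.

**Lemma 10.** *For small $\varepsilon$, the following hold with constants independent of $\varepsilon$.*

*(i) Every admissible market lies in $\mathcal M(\rho)$ and satisfies, for $v\in\Delta_m$,*
$$F_\xi(v)+a\ge c_1d(v)-a\sum_{i>j}(e^{\mu_i}-1)v_i.$$
*In particular, if $\mu_i\le0$ for all $i>j$, then $u^\star=u^0$ and $V(\xi)=-a$.*

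*(ii) Let $\xi'\in\Theta_{2K}$ have diagonal covariance, and suppose that $s\ge1$ indices $i>j$ satisfy $\mu_i'\ge g>0$. Then*
$$V(\xi')+a\le|F_{\xi'}(u^0)+a|-c\min(g,\rho g^2s).$$

*(iii) Let $\zeta_i\le2h$ for $i>j$, with exactly $s$ of these numbers positive. Then, for $v\in\Delta_m$,*
$$a\sum_{i>j}\zeta_iv_i-c_1d(v)\le C\rho h^2s.$$

*Proof.* For independent assets, (5) gives $\partial_iF(u^0)=-ae^{\mu_i}$ for $i>j$. We also use Euler's identity $\langle\nabla F(u^0),u^0\rangle=F(u^0)$ and the bound $A(v):=\langle v,u^0\rangle/\rho_0\le\rho_0$.

(i) By symmetry and Euler's identity, $\partial_iF_\xi(u^0)=-a$ for $i\le j$. The inequality is then (6). At $v=u^\star$ its left side is nonpositive, so $c_1d(u^\star)\le6ah\le6a\varepsilon\rho$. Hence $|u^\star|\le\rho_0+d(u^\star)\le\rho$ for small $\varepsilon$.

(ii) For $t\in[0,1/2]$, let $v$ be $(1-t)u^0$ plus a weight $t/s$ on each of the $s$ assets. Then

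$$d(v)=\sqrt{(1-t)^2\rho_0^2+t^2/s}-(1-t)\rho_0\le\frac{t^2}{s\rho_0}.$$

By (6),

$$F_{\xi'}(v)+a\le(1-t)\big(F_{\xi'}(u^0)+a\big)-agt+\frac{C_1t^2}{s\rho_0}.$$

Choose $t=\min\{1/2,\ ags\rho_0/(2C_1)\}$.

(iii) We may assume that the left side is positive. Then $d(v)\le2ah/c_1\le\rho$, and

$$\sum_{i>j}v_i^2\le|v|^2-A(v)^2=d(v)\big(d(v)+2A(v)\big)\le2\rho\,d(v).$$

The left side is thus at most $2ah\sqrt{2s\rho\,d(v)}-c_1d(v)\le C\rho h^2s$. □

*Proof of Theorem 4.* A binomial variable $s$ with parameters $(m-j,\omega)$ has mean at least $m\omega/2\ge1/8$. The Paley–Zygmund inequality gives

$$\mathbb P(s\ge m\omega/4)\ge1/36. \tag{12}$$

Since $\Sigma=I$, the independent variables $\bar X_{n,i}+\frac12\sim\mathcal N(\mu_i,1/n)$ form a sufficient statistic.

*Step 1: proof of (i).* Draw an admissible market by taking, independently for $i>j$, $\mu_i=h$ with probability $\omega$ and $\mu_i=-h$ otherwise. By Lemma 10(ii), (11) and (12),

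$$\mathbb E[V(\xi)+a]\le-c\,\varepsilon^2\psi.$$

Let $\zeta_i=\mathbb E[e^{\mu_i}-1\mid X_1,\dots,X_n]\le2h$. The log-likelihood ratio of $\mu_i=h$ against $\mu_i=-h$ is $\mathcal L_i=2nh(\bar X_{n,i}+\frac12)$. For small $\varepsilon$, the event $\zeta_i>0$ requires

$$\mathcal L_i>\log\frac{e^{-h}(1-\omega)}\omega\ge\log\frac1{2\omega}\ge\frac\Lambda4.$$

Given $\mu_i$, the variable $\mathcal L_i$ is Gaussian with mean at most $2\varepsilon^2\Lambda\le\Lambda/8$ and variance $4\varepsilon^2\Lambda$. Hence

$$\mathbb P(\zeta_i>0)\le e^{-\Lambda/(512\varepsilon^2)}\le\omega\,e^{2-1/(512\varepsilon^2)}.$$

Condition on the data and on the randomization of $\tilde u$, and apply Lemma 10(i) and (iii). This gives

$$\mathbb E[F_\xi(\tilde u)+a]\ge-C\rho h^2\sum_{i>j}\mathbb P(\zeta_i>0)\ge-C\varepsilon^2\psi\,e^{-1/(512\varepsilon^2)}.$$

For small $\varepsilon$, the average of $F_\xi(\tilde u)-V(\xi)$ is therefore at least $c\,\varepsilon^2\psi/2$. This proves (i). We now fix such an $\varepsilon\le18^{-2}$ and absorb it in the constants.

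*Step 2: the term $\rho/\sqrt n$.* Let $\xi^0$ be the admissible market with $\mu_i=0$ for $i>j$. Obtain $\xi^1$ by adding $t=\rho_0/\sqrt n$ to its first $j$ drifts.

The partial derivatives of $F_{\xi^1}$ at $u^0$ equal $-ae^t$ for $i\le j$ and $-a$ for $i>j$. Thus $u^0$ is optimal in both markets, and $V(\xi^0)-V(\xi^1)\ge at$.

The Kullback–Leibler divergence between the two samples is $njt^2/2=1/2$, so their total variation distance is at most $1/2$. In one of the two markets, any estimator of $V$ therefore errs by at least $at/2$ with probability at least $1/4$.

*Step 3: proof of (ii).* Consider $\xi^0$. For $i>j$, the estimators $\hat\mu_{n,i}=(\bar X_{n,i}+\frac12)+\frac12(S_{n,ii}-1)$ are independent and identically distributed. The two summands are independent, and $\mathbb P(S_{n,ii}\ge1)\ge c$. Hence

$$\mathbb P(\hat\mu_{n,i}\ge h)\ge c\big(1-\Phi(\varepsilon\sqrt\Lambda)\big)\ge ce^{-\Lambda}\ge c\,\omega.$$

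By the Paley–Zygmund inequality, at least $c\,m\omega$ of them are at least $h$, with probability at least some constant $c_2$.

Take $x$ constant with $e^{-x}\le c_2/2$. Condition (3) holds because $n\ge C\log m$. On the good event of A.4, we have $\hat\xi_n\in\Theta_{2K}$. Moreover, (10) with $\beta=0$ and $\rho\ge n^{-1/2}$ gives $|F_{\hat\xi_n}(u^0)+a|\le C\rho/\sqrt n$. By Lemma 10(ii) and (11), with probability at least $c_2/2$,

$$V(\hat\xi_n)-V(\xi^0)\le C\rho/\sqrt n-c\,\psi.$$

This proves (ii) when $\psi$ exceeds a large multiple of $\rho/\sqrt n$. Otherwise (ii) follows from Step 2.

*Step 4: proof of (iii).* Put $M=\log m$, $N=\lceil8M\rceil\le9M$ and $g=h(\Lambda/M)^{3/2}$. Since $\Lambda\le2M$, we have $g\le3h$ and

$$z_*:=g\sqrt n=\varepsilon\Lambda^2M^{-3/2}\le\sqrt M.$$

Let $P(z)$ be the Chebyshev polynomial of degree $N$ evaluated at $1+2z/\sqrt M$. Let $0=z_0>\dots>z_N=-\sqrt M$ be the points where $P(z_l)=(-1)^l$. Let $w_l$ be the value at $z_*$ of the Lagrange basis polynomial of the node $z_l$. Then $\sum w_l=1$ and $w_l$ has sign $(-1)^l$. Since $\operatorname{arccosh}(1+2t)\le2\sqrt t$,

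$$\sum_l|w_l|=P(z_*)\le\exp\Big(2N\sqrt{z_*/\sqrt M}\Big)\le e^{18\sqrt\varepsilon\,\Lambda}\le\frac1\omega.$$

Let $Z=\sum w_l^+=1+\sum w_l^-$. Define a probability measure $\nu_0$ with mass $w_l^+/Z$ at each $z_l$. Define $\nu_1$ with mass $w_l^-/Z$ at each $z_l$ and mass $1/Z\ge\omega$ at $z_*$. By Lagrange interpolation, they have the same moments up to order $N$. Both are supported in $[-\sqrt M,\sqrt M]$.

Let $\phi$ be the standard normal density. The Hermite expansion of $\phi(\cdot-z)/\phi$ gives

$$\int\frac{(\nu_0*\phi-\nu_1*\phi)^2}{\phi}=\sum_{l>N}\frac{\big(\int z^l\,d(\nu_0-\nu_1)\big)^2}{l!}\le4\sum_{l>N}\Big(\frac{eM}l\Big)^l\le4m^{-8}.$$

The total variation distance between $\nu_0*\phi$ and $\nu_1*\phi$ is thus at most $m^{-4}$.

Define two priors by drawing $\sqrt n\,\mu_i$, for $i>j$, independently from $\nu_0$ or from $\nu_1$. Since $n\ge M$, both priors are supported on admissible markets. The corresponding laws of the data are within $m^{-3}\le16^{-3}$ in total variation.

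Under the first prior, $V(\xi)=-a$ by Lemma 10(i). Under the second, Lemma 10(ii), (11) and (12) show that $V(\xi)\le-a-2\tau$ with probability at least $1/36$, where $\tau=c(\Lambda/M)^3\psi$.

Suppose that $\mathbb P_\xi(|\tilde V-V(\xi)|\ge\tau)\le1/100$ in every admissible market. Then the probabilities of the event $\{\tilde V\le-a-\tau\}$ under the two laws differ by at least $1/36-2/100>16^{-3}$, which is a contradiction. Together with Step 2, this proves (iii). □
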